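# A Nearly Optimal Strategy-proof Mechanism for Housing Markets on Invitation Trees with Random Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In a networked housing market, agents decide whom to invite as well as which preferences to report. No individually rational and strategy-proof mechanism is Pareto efficient in this setting, so mechanisms have been compared by simulating how many agents swap and how much they improve. We show that on invitation trees with independent, uniformly random preferences, both measures can be brought arbitrarily close to the unconstrained optimum. For every $\varepsilon>0$ we give a deterministic mechanism, Bundle and Relay, that is individually rational and strategy-proof on all trees and at all preference profiles. On every tree with $n\ge 2^{O(\log^2(1/\varepsilon))}$ agents and random preferences, at least $(1-\varepsilon)n$ agents swap in expectation, and the expected average rank of the houses received is at most $\varepsilon n$. In contrast, modified Top Trading Cycle, Leave and Share, and Top Trading Cycle with Diffusion each leave an expected quarter of the agents without a swap on some trees. Our guarantee extends to all connected undirected networks if full invitation is only required to be an ex post equilibrium.

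## 1 Introduction

Many markets reallocate indivisible goods among their owners without money. Examples include exchanges of dormitory rooms, donor kidneys and second-hand goods. Shapley and Scarf [1974] modelled them as housing markets, and the standard solution is Top Trading Cycle (TTC). TTC benefits greatly from scale. With $n$ agents and uniformly random preferences, the average agent receives a house of rank about $\ln n$ [Knuth, 1996].

An organizer may therefore ask the participants to invite their friends. However, an invitee can compete with her inviter, who may then prefer to keep her out. Kawasaki et al. [2021] showed that no individually rational and Pareto efficient mechanism makes both truthful ranking and full invitation a dominant strategy. Later mechanisms restore incentives by tying the permitted trades to the connections in the network. Zhang and Tang [2023] pointed out that such restrictions work against the purpose of inviting anyone. They sought to loosen them, and measured success by the number of swaps and the average improvement in rank.

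This leaves a basic question open. *How much of the benefit of a large market can be kept when the participants must be motivated to recruit it?* The known impossibility results do not say whether a constant share must be lost.

This paper shows that, on trees with uniformly random preferences, the share lost can be made arbitrarily small. We construct a family of mechanisms called Bundle and Relay (BR). Each is exactly strategy-proof and individually rational. For every $\varepsilon>0$, one of them achieves at least $(1-\varepsilon)n$ expected swaps and an expected average improvement of at least $(1/2-\varepsilon)n$ positions on **every** sufficiently large tree. Even without incentive constraints, these quantities cannot exceed $n$ and $(n-1)/2$. To our knowledge, no earlier strategy-proof mechanism has such a guarantee.

BR has two parts. A recursive *bundling* procedure divides the tree into submarkets, so that withholding invitations can only remove agents below oneself from one's own submarket. A *relay* rule then lets almost everyone on a long path trade, although each of them could cut the path. The result is asymptotic: the mechanism depends on $\varepsilon$, and its constants are too large for practical use.

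Section 2 discusses related work and Section 3 gives the model. Section 4 examines existing mechanisms and shows why a worst-case guarantee is impossible. Section 5 defines BR and proves its incentive properties. Section 6 bounds its performance, and Section 7 concludes.

## 2 Literature Review

TTC appeared in [Shapley and Scarf, 1974]. Roth [1982] showed that it is strategy-proof, and Ma [1994] showed that no other mechanism is strategy-proof, individually rational and Pareto efficient. Its behavior under random preferences was analyzed by Frieze and Pittel [1995] and Knuth [1996]. Kumar et al. [2022] used these results to compute the gains from merging markets, without strategic invitations.

Li et al. [2017] introduced invitation incentives in auctions. Kawasaki et al. [2021] brought them to housing markets and proposed modified TTC for trees. You et al. [2022] added vacant houses. Yang et al. [2022] gave Leave and Share for general networks, and Zhang and Tang [2023] proposed Top Trading Cycle with Diffusion (TTCD). Song et al. [2025] proposed Connected Trading Cycles, together with notions of stability and optimality for groups of mutual neighbors. In a tree, such groups have at most two members. The evidence on aggregate welfare in this line of work comes from simulations.

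We borrow several tools. That an agent cannot affect those who are no farther from the organizer is a standard observation, used for example by Yang et al. [2022]. Our relay resembles their stack and the request chains of Abdulkadiroğlu and Sönmez [1999]. Its analysis adapts a depth-first search argument from random graph theory [Krivelevich and Sudakov, 2013]. Classifying nodes by depth modulo an integer recalls the technique of Baker [1994]. Our extension to graphs uses the critical nodes of Li et al. [2017].

## 3 Model and Preliminaries

There is an organizer $o$ and a set $N$ of $n$ agents, whose names come from a totally ordered set. Agent $i$ owns a house $h_i$. Her type $\theta_i=(\succ_i,r_i)$ consists of a strict ranking of the houses and the set $r_i$ of agents she can invite. Unless stated otherwise, these sets form a tree rooted at $o$.

Agent $i$ reports $\theta_i'=(\succ_i',r_i')$ with $r_i'\subseteq r_i$. She *accepts* a house $h$ if $h\succ_i' h_i$. The organizer invites all its children. The *participants* are the agents reachable from $o$ through invitations.

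A mechanism $x$ redistributes the participants' houses among them, and all other agents keep their own. It sees only the participants, their invitations, and their rankings of the participants' houses. In particular, it does not know $n$ and cannot tell whether anyone is missing.

Ancestors and descendants are always proper. Two nodes are *comparable* if one is an ancestor of the other. A *pruning* of a rooted forest at $u$ deletes some, possibly none, of the subtrees rooted at children of $u$. Withholding invitations is a pruning. We use the following description repeatedly.

> **(P)** Deleting a set $R$ is a pruning at $u$ if and only if $R$ consists of descendants of $u$, and any two comparable descendants of $u$ are both in $R$ or both outside $R$.

### 3.1 Properties

**Definition 1 (Individual Rationality).** A mechanism is individually rational (IR) if $x_i(\theta_i,\theta'_{-i})\succeq_i h_i$ for all $i$, $\theta_i$ and $\theta'_{-i}$.

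**Definition 2 (Strategy-proofness).** A mechanism is strategy-proof (SP) if $x_i(\theta_i,\theta'_{-i})\succeq_i x_i(\theta'_i,\theta'_{-i})$ for all $i$, $\theta_i$, $\theta'_i$ and $\theta'_{-i}$.

Both properties concern all preference profiles. Randomness is used only to measure performance.

**Definition 3 (Loss and Average Rank).** Fix a network, draw the rankings independently and uniformly, and let everyone report truthfully. The *loss* $L$ is the expected number of agents who keep their own houses. The *average rank* $\rho$ is the expected mean position of the assigned house in its recipient's ranking of all $n$ houses, where 1 is best.

The expected number of swaps is then $n-L$, and the expected average improvement is $(n+1)/2-\rho$. The two measures are closely related.

**Lemma 1.** *Consider an IR rule for a fixed set of $k$ agents under which truthful ranking is a dominant strategy. Then*
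$$L/2\le \frac{k}{k+1}\,\rho\le L .$$
*For TTC, $L\le 2\ln(k+1)$.*

*Proof.* Fix the other agents' rankings, and let $M_i$ be the set of houses that $i$ can obtain by some report. By IR, $h_i\in M_i$. When truthful, she receives her favorite house in $M_i$. Since $M_i$ is independent of $\succ_i$, she keeps $h_i$ with probability $\mathbb E[1/|M_i|]$, and her expected rank is $(k+1)\,\mathbb E[1/(|M_i|+1)]$. Summing over $i$ gives the first claim.

Knuth [1996] proved that the expected sum of ranks under TTC is $k\rho=(k+1)\sum_{j=1}^k 1/j-k$. Hence $k\rho/(k+1)=\sum_{j=2}^{k+1}1/j\le\ln(k+1)$. ∎

## 4 Existing Mechanisms and Impossibility Results

### 4.1 Existing Mechanisms

In **TTC**, every remaining agent points to the owner of her favorite remaining house. The agents on each cycle trade and leave, and the step is repeated.

**Modified TTC** lets an agent point only to herself, her parent or a descendant. **TTCD** also allows other ancestors, and allows siblings for the children of $o$, subject to rules for resolving conflicts. In both, an agent receives her own house or that of a *relative*, meaning an ancestor, descendant or sibling.

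**Leave and Share** grows a stack from the remaining agent closest to the organizer. The top agent points to herself, a remaining neighbor or the bottom agent. A new agent who is pointed to is pushed, and cycles trade and leave. When the stack is empty, the remaining neighbors of the agents who left become neighbors of each other.

### 4.2 Impossibility Results

The last three mechanisms lose a constant share of the market.

**Theorem 1.** *Let $n$ be even. Each of the following has $L\ge n/4$ and $\rho\ge n/6$ on some tree with $n$ agents:*

1. *any IR mechanism that gives every agent her own house or a relative's;*
2. *Leave and Share.*

Moreover, some assumption on preferences is needed for any positive guarantee. The next result stretches the known three-agent impossibility argument [Kawasaki et al., 2021; Yang et al., 2022].

**Theorem 2.** *For every IR and SP mechanism and every $n\ge3$, there is a tree with at most $n$ agents and a profile at which nobody swaps, although $n-1$ agents could all obtain their favorite houses by one trading cycle.*

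Both theorems are proved in the Appendix.

### 4.3 Trading across Branches

By Theorem 1, a small loss requires trade between non-relatives. The last part of Theorem 2 of Zhang and Tang [2023] asserts that allowing such trade violates SP. As a statement about all mechanisms, this is too strong. Let **Layered TTC** run a separate TTC among the participants at each distance from $o$.

**Theorem 3.** *Layered TTC is IR and SP on every directed network. If all agents are within distance $D$ of $o$, then $L\le 2D\ln(1+n/D)$.*

*Proof.* No shortest path to an agent at most as far from $o$ as $i$ uses an invitation of $i$. Hence $i$'s layer does not depend on her report, and IR and SP follow from the same properties of TTC. The bound follows from Lemma 1 and concavity. ∎

This gives $\rho=O(\log^2 n)$ on networks of logarithmic depth. On a path, however, it allows no trade at all. The difficulty lies in deep, narrow trees with side branches of many lengths.

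## 5 Bundle and Relay

The mechanism has an integer parameter $\mu\ge6$. Throughout, we write
$$m=2^\mu,\qquad W=m^4,\qquad B=(m+4)W,\qquad K=m^8 .$$

**Theorem 4 (Main Theorem).** *For every $\mu\ge6$, the mechanism $\mathrm{BR}_\mu$ defined below is deterministic, runs in polynomial time, and is IR and SP on trees. On every tree with $n$ agents and independent uniform rankings,*
$$L\le \frac{3\mu}{2^{\mu}}\,n+2^{16\mu^2}\qquad\text{and}\qquad \rho\le 2L .$$

**Corollary 1.** *For every $\varepsilon\in(0,1/2)$ there is $\mu=O(\log(1/\varepsilon))$ such that, with independent uniform rankings, $\mathrm{BR}_\mu$ has $L\le\varepsilon n$ and $\rho\le\varepsilon n$ on every tree with $n\ge2^{17\mu^2}$ agents.*

Indeed, such $n$ gives $L\le4\mu2^{-\mu}n$, so we take the least $\mu\ge6$ with $8\mu2^{-\mu}\le\varepsilon$. Equivalently, an organizer who knows only a large lower bound $n_0$ on $n$ can make $L$ and $\rho$ at most $n\cdot2^{-\Omega(\sqrt{\log n_0})}$.

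### 5.1 Relays

Let $A$ be a loopless directed graph on agents, with a start agent $s$. An arc $(u,v)$ is *acceptable* if $u$ accepts $h_v$. A path or cycle is acceptable if all its arcs are. Some agents other than $s$ may be marked already.

**Definition 4 (Relay).** The relay from $s$ in $A$ is $\mathrm{call}(s)$, where $\mathrm{call}(u)$ works as follows.

1. Mark $u$.
2. Go through the acceptable arcs $(u,v)$ in the order of $u$'s ranking. If $v=s$, or if $v$ is unmarked and $\mathrm{call}(v)$ succeeds, give $h_v$ to $u$ and return success.
3. If no arc leads to success, let $u$ keep $h_u$ and return failure.

Marks are never removed. A success is passed back to $s$, so a relay executes one trading cycle through $s$ or none.

### 5.2 The Forest Rule

Let $F$ be a rooted forest of agents whose roots have depth 1. For each node $v$ of depth $1 \pmod B$, the *cell* of $v$ is the union of all downward paths of exactly $B$ nodes that start at $v$. Cells are disjoint, and we ignore empty ones. A *fork* of a cell is a node with at least two children in that cell.

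**Definition 5 (Forest Rule).** Agents in no cell keep their houses. Each cell $X$ trades separately, starting with no marks.

1. **$X$ is a path.** Divide it, from the top, into stages $S_1,\dots,S_m$ of $W$ agents each and a last stage $S_{m+1}$ of $4W$ agents. For each $s\in S_1$ in turn, run the relay from $s$ in the graph with all arcs from $s$ to $S_2$, from $S_t$ to $S_{t+1}$ for $2\le t\le m$, and from $S_{m+1}$ to $s$. Marks persist between these relays.
2. **$X$ has a fork.** Let $s$ be its highest fork. Run one relay from $s$ in the graph $A(X)$ on $X$ with the following arcs $(u,v)$, where $u\neq v$:
   - *down arcs*, where $v$ is a descendant of $u$ and no fork lies strictly between them;
   - *up arcs*, where $u$ is $s$ or a descendant of $s$, and $v$ is $s$ or an ancestor of $s$.

Case 1 produces the swaps. Case 2 serves only to ensure that a fork cannot gain by hiding branches.

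### 5.3 Bundling

A *team* is a nonempty set of agents. A *team tree* has a dummy root at depth 0, and its other nodes are disjoint teams. For distinct teams $u,v$ of equal depth, let $\delta(u,v)$ be the number of edges from either of them up to their lowest common ancestor.

A team $u$ is *paired* if another team $v$ of the same depth satisfies
$$\delta(u,v)<K^2\qquad\text{and}\qquad K\nmid\delta(u,v). \tag{1}$$
Otherwise it is *solitary*. The second condition will prevent a solitary team from changing the status of other teams in its own submarket.

Two paired teams of depth $d$ are in the same *bundle* if they have the same ancestor at depth $\max(0,d-K^2+1)$. By (1), every bundle contains at least two teams.

**Definition 6 (Bundle and Relay).** Start with the reported tree, taking $o$ as the dummy root and each participant as a team. A team tree $T$ is processed as follows.

1. Each solitary team with at least $m$ agents runs TTC among its members.
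2. For each residue $c$ modulo $K$ and each $j\in\{1,\dots,m-1\}$, take the solitary teams of depth $c\pmod K$ and size between $j$ and $m-1$. Their $j$-th members, in order of name, form a forest $F_{c,j}$ with the ancestor relation inherited from $T$. Run the forest rule on $F_{c,j}$.
3. For each residue $q$ modulo $K^2$, form a team tree $T_q$ from the bundles of depth $q\pmod{K^2}$. A bundle $b'$ is an ancestor of $b$ if a team of $b'$ is an ancestor in $T$ of the teams of $b$. Merge each bundle into one team and add a dummy root. Process $T_q$ recursively if it contains a team.

Step 3 defines a tree because the teams of a bundle share all ancestors that lie at least $K^2$ edges above them.

Call the reported tree *generation 0*, and the trees made from generation $t$ *generation $t+1$*. A team of generation $t$ has at least $2^t$ agents. The recursion therefore ends by generation $\log_2 n$, with every participant in exactly one TTC team or one forest. We call this her *submarket*. Submarkets do not depend on rankings. Only nonempty ones need to be built, and each agent is called at most once, so the running time is polynomial.

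**Example.** Suppose $o$ invites $a_1,b_1$, and each $a_d$ with $d<n/2$ invites $a_{d+1},b_{d+1}$. Half the agents are leaves, and every layer has just two agents. All agents are paired, and the bundles are the sets $\{a_d,b_d\}$. Each $T_q$ is a path, so all its teams are solitary. The final submarkets are paths that take one agent from every $K^3$-th layer. If $a_d$ omits $b_{d+1}$, her own submarket is unchanged. If she omits $a_{d+1}$, it is cut directly below her.

### 5.4 Properties of Bundle and Relay

At any moment of a relay, call $v$ *open* if $v=s$, or if there is an acceptable path from $v$ to $s$ on which every agent except $s$ is unmarked.

We order the acceptable cycles through $s$ lexicographically. Followed from $s$, two such cycles first differ in the house given to some agent. The *better* cycle is the one she prefers.

**Lemma 2.**

1. *A called agent $u$ receives her favorite, by her reported ranking, among $h_u$ and the houses of those out-neighbors who are open just after she is marked.*
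2. *A relay that starts with no marks executes the best acceptable cycle through $s$, if there is one.*

*Proof.* A call to an agent $v$ who is not open fails. Every agent it marks was reachable from $v$ by an acceptable path of unmarked agents, and so was not open either. Such a call therefore leaves the set of open agents unchanged.

We prove part 1 by induction on the number of unmarked agents. By the previous paragraph, $\mathrm{call}(u)$ arrives at $u$'s favorite acceptable open out-neighbor $v$ if there is one, and fails otherwise. If $v=s$, we are done. If not, take a simple path showing that $v$ is open. The next agent on it is still open after $v$ is marked, so $\mathrm{call}(v)$ succeeds by induction.

For part 2, let $s,u_1,\dots,u_k$ be the chain of open agents chosen so far. Inductively, no marked agent off the chain has an acceptable path to $s$ that avoids $u_1,\dots,u_k$. Being open is thus the same as having such a path. Each agent on the chain therefore takes her favorite house among those that extend the chain to an acceptable cycle. ∎

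**Lemma 3.** *Let $F'$ be a pruning of a forest $F$ at agent $i$. Fix all reported rankings, with $i$'s truthful. Under the forest rule, $i$ weakly prefers her house in $F$ to her house in $F'$.*

*Proof.* Call a cycle in a cell *descending* if it can be written as $v_1\to\dots\to v_k\to v_1$, where each $v_{l+1}$ is a descendant of $v_l$ with no fork strictly between them. All cycles executed in a path cell are descending.

In a cell $X$ with highest fork $s$, no arc leads from an ancestor of $s$ to a descendant of $s$. Hence $A(X)-s$ is acyclic, and each cycle through $s$ has exactly one up arc. It follows that the cycles of $A(X)$ are exactly the descending cycles containing $s$.

If $i$ keeps her house in $F'$, the claim holds because the rule assigns only own or accepted houses. Otherwise she trades on a descending cycle $Q'$ in a cell $X'$ of $F'$. Let $X$ be the cell of $F$ with the same top node. Since $i\in X'$, the cell $X'$ is a pruning of $X$ at $i$. If $X=X'$, her house is the same.

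Assume $X\neq X'$. Then $i$ is not at the bottom of the cell, so she has a child in $X'$, and she has another in $X\setminus X'$. Thus $i$ is a fork of $X$. Every other node of $X'$ has the same children in both cells. Since $Q'$ contains $i$, it is also descending in $X$. Let $s$ be the highest fork of $X$.

**Case 1: $s=i$.** Then $Q'$ is an acceptable cycle of $A(X)$. By Lemma 2(2), $i$ receives a house at least as good as her house on $Q'$.

**Case 2: $s\ne i$.** Then $s$ is an ancestor of $i$ and is also the highest fork of $X'$. So $Q'$ is the best acceptable cycle of $A(X')$, and it is also a cycle of $A(X)$. Let $Q$ be the best acceptable cycle of $A(X)$. If $Q$ and $Q'$ agree from $s$ until they reach $i$, then $i$ weakly prefers $Q$, as required.

Suppose instead that they first differ at an agent before $i$. That agent prefers $Q$. Because $i$ is a fork of $X$, a path in $A(X)$ from $s$ can reach a descendant of $i$ only through $i$. Also, every arc of $A(X)$ between nodes of $X'$ is an arc of $A(X')$.

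- If $i\notin Q$, then $Q$ is a cycle of $A(X')$.
- If $i\in Q$, follow $Q$ from $s$ to $i$ and then $Q'$ from $i$ to $s$. This closed walk lies in $A(X')$, and it is a cycle because $A(X')-s$ is acyclic.

Either way, $A(X')$ has an acceptable cycle better than $Q'$, a contradiction. ∎

**Lemma 4.** *Suppose participant $i$ withholds some invitations, while all other reports are fixed. If her submarket was a TTC team, it is unchanged. If it was a forest, it is replaced by a pruning of that forest at $i$.*

*Proof.* We follow $i$ through the generations. Let $T'$ be a pruning of a team tree $T$ at the team $y$ containing $i$, as holds in generation 0. Let $d$ be the depth of $y$. The trees agree down to depth $d$, so $y$ is solitary in both or paired in both.

**Case 1: $y$ is solitary.** If $|y|\ge m$, the submarket is $y$ in both trees. Otherwise, we claim that each team $u$ of $T'$ with depth $d\pmod K$ is paired in $T'$ exactly when it is paired in $T$.

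If $u$ is paired in $T'$, it is paired in $T$. Conversely, let $v$ satisfy (1) for $u$ in $T$, and suppose $v$ is deleted. Since $u$ survives, the lowest common ancestor $z$ of $u$ and $v$ is $y$ or an ancestor of $y$. It is not $y$, because $K\nmid\delta(u,v)$. Let $y'$ be the ancestor of $u$ at depth $d$. Then $y'\neq y$, their lowest common ancestor is $z$, and
$$\delta(y,y')<\delta(u,v),\qquad \delta(y,y')\equiv\delta(u,v)\pmod K .$$
So $y$ is paired, a contradiction. Hence $v$ survives, and the claim follows.

Agent $i$ has the same indices $c,j$ in both trees. By the claim, her forest $F_{c,j}$ loses exactly the members of deleted teams and gains nobody. By (P), this is a pruning at $i$.

**Case 2: $y$ is paired.** Let $b$ be its bundle, and let $q\equiv d\pmod{K^2}$. Bundles of depth at most $d$ are unchanged. Every other depth $e$ used by $T_q$ satisfies $e\ge d+K^2$.

Take a node $z$ of depth $e-K^2+1>d$. The subtree of $z$ determines which of its depth-$e$ teams are paired, and those teams form one bundle. This subtree is either kept whole or deleted whole. Thus $T'_q$ is obtained from $T_q$ by deleting whole bundles, each of which is a descendant of $b$.

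Two comparable descendants of $b$ contain comparable teams of $T$ deeper than $d$. Such teams are both deleted or both kept. By (P), $T'_q$ is a pruning of $T_q$ at $b$, and the argument continues in the next generation. ∎

**Lemma 5.** *$\mathrm{BR}_\mu$ is IR and SP on trees.*

*Proof.* Every agent receives her own house or one she accepts, which gives IR. Whether $i$ participates does not depend on her report, so assume that she does.

**(True ranking.)** Fix $r_i'$, which fixes $i$'s submarket. In TTC, truthful ranking is dominant [Roth, 1982]. The forest rule reads her ranking only in $\mathrm{call}(i)$, which occurs at most once. Her ranking affects neither whether that call occurs nor the set of houses in Lemma 2(1). Hence
$$x_i((\succ_i,r'_i),\theta'_{-i})\succeq_i x_i((\succ'_i,r'_i),\theta'_{-i}).$$

**(All invitations.)** By Lemmas 3 and 4,
$$x_i((\succ_i,r_i),\theta'_{-i})\succeq_i x_i((\succ_i,r'_i),\theta'_{-i}).$$
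The two inequalities give SP. ∎

## 6 Performance Evaluation

Lemma 1 shows that large TTC teams lose little. We now show that path cells also lose little, and that few agents end up anywhere else.

### 6.1 Trade in a Path Cell

**Lemma 6.** *With independent uniform rankings, the expected number of agents in a path cell who keep their houses is at most $7B/m$.*

*Proof.* Let $a=m^3$. We define two bad events.

Event $E_1$ is that for some $t\le m$ there are sets $U\subseteq S_t$ and $V\subseteq S_{t+1}$, both of size $a$, such that no agent of $U$ accepts a house of $V$. An agent accepts none of $a$ given other houses with probability $1/(a+1)$. Since $m\ge64$,
$$\Pr[E_1]\le m\binom Wa\binom{4W}a(a+1)^{-a}\le m\left(\frac{4e^2}{m}\right)^a\le m2^{-a}.$$

Event $E_2$ is that at least $3W$ agents of $S_{m+1}$ are called, and at most $W$ of the first $3W$ such calls succeed. Each such call is the first use of that agent's ranking, and it succeeds exactly when she accepts the current start agent's house. This has probability $1/2$ given the past. By Hoeffding's inequality,
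$$\Pr[E_2]\le\Pr[\mathrm{Bin}(3W,1/2)\le W]\le e^{-W/6}.$$
Together, the two events have probability at most $1/m$.

Suppose neither occurs. Let $\sigma$ be the number of successful relays, so that exactly $\sigma$ agents of each stage succeed. Assume that $\sigma\le W-2a$. All agents of $S_1$ are called, so at least $a$ of them fail.

An agent of $S_t$ who fails accepts no house of an agent of $S_{t+1}$ who is never called. So if at least $a$ agents of $S_t$ fail, fewer than $a$ agents of $S_{t+1}$ are never called, since $E_1$ does not occur. For $t<m$, it follows that more than $W-a-\sigma\ge a$ agents of $S_{t+1}$ fail. By induction, more than $4W-a\ge3W$ agents of $S_{m+1}$ are called, and at most $W$ succeed. This is $E_2$, a contradiction.

Hence $\sigma>W-2a$, and the number of agents who do not trade is at most $B-m(W-2a)=6W\le6B/m$. The bad events add at most $B/m$ to the expectation. ∎

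### 6.2 The Forests Have Few Leaves

**Lemma 7.** *Let $T$ be a team tree with $\nu$ teams. For each residue $c$ modulo $K$, let $U_c$ be a set of pairwise incomparable solitary teams of depth $c\pmod K$. Then $\sum_c|U_c|\le K+2\nu/K$.*

*Proof.* List $U_c$ as $u_1,u_2,\dots$ in order of non-increasing depth. The first elements of the lists contribute at most $K$ in total.

For $k\ge2$, let $z_k$ be the deepest ancestor of $u_k$ that is also an ancestor of an earlier element $u_l$. Let $P_k$ be the path from $z_k$ to $u_k$, without $z_k$. For fixed $c$, these paths are disjoint.

Let $v$ be the node on the root path of $u_l$ at the depth of $u_k$. Then $v\neq u_k$ and $\delta(u_k,v)=|P_k|$. Since $u_k$ is solitary, either $|P_k|\ge K^2$ or $K$ divides $|P_k|$.

By disjointness, each list has at most $\nu/K^2$ elements of the first kind. They contribute at most $\nu/K$ in total.

For the second kind, call a team *tall* if it starts a downward path of $K$ nodes, and let $\tau(z)$ be the number of tall children of $z$. Suppose some elements of the second kind have $z_k=z$. They all belong to one list, since the depth of $z$ must be $c\pmod K$. Their paths $P_k$ start at distinct tall children of $z$. The first element of that list below $z$ is at least as deep as they are, and it is reached through a further child, which is therefore also tall. So at most $\tau(z)-1$ elements of the second kind have $z_k=z$.

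The tall teams and the root form a tree, and $\sum_z\max(\tau(z)-1,0)$ is at most the number of tall teams without tall children. Those teams have disjoint subtrees of at least $K$ nodes each. Hence the second kind also contributes at most $\nu/K$. ∎

### 6.3 Proof of Theorem 4

Lemma 5 gives IR and SP, and Lemma 1 gives $\rho\le2L$. It remains to bound $L$.

Let $\Lambda$ be the total number of leaves of all the forests. Forests arise only in generations $t<\mu$, because later teams have at least $m$ agents. Generation $t$ has at most $K^{2t}$ trees and at most $n/2^t$ teams in total. The leaves of $F_{c,j}$ come from pairwise incomparable solitary teams. Applying Lemma 7 to each tree and each $j$ gives
$$\Lambda\le m\sum_{t=0}^{\mu-1}\left(K^{2t+1}+\frac{2n}{2^tK}\right)\le m\left(2K^{2\mu-1}+\frac{4n}{K}\right).$$

A forest with $\lambda$ leaves splits into at most $2\lambda$ downward paths in which every node but the last has exactly one child. On such a path, any $B$ consecutive nodes starting at depth $1\pmod B$ form a path cell. These cells cover all but at most $2B$ of its nodes. Since $B\le2m^5$, the number of forest agents outside path cells is at most
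$$4B\Lambda\le16m^6K^{2\mu-1}+\frac{32n}{m^2}\le2^{16\mu^2}+\frac nm .$$

By Lemma 6, path cells contribute at most $7n/m$ to $L$. By Lemma 1, a TTC team of size $k\ge m$ contributes at most $2\ln(k+1)\le2k\ln(m+1)/m$. Therefore
$$L\le\frac{2\ln(m+1)+8}{m}\,n+2^{16\mu^2}\le\frac{3\mu}{2^\mu}\,n+2^{16\mu^2},$$
where the last step uses $\mu\ge6$. ∎

### 6.4 Graph Networks

When friendship is mutual, the same performance is attainable on every network, with a weaker incentive guarantee. Here $r_i$ is the set of agents adjacent to $i$ in a connected undirected graph on $N\cup\{o\}$.

**Theorem 5.** *For every $\mu\ge6$ there is a deterministic IR mechanism for connected undirected networks that satisfies the bounds of Theorem 4 under independent uniform rankings and has the following properties.*

1. *For any fixed invitations, truthful ranking is a dominant strategy.*
2. *If all other agents invite all their neighbors, then reporting $(\succ_i,r_i)$ is optimal for $i$, whatever rankings the others report.*

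The proof is in the Appendix.

## 7 Conclusion

Invitation incentives rule out Pareto efficiency and can destroy all trade in the worst case. On large trees with uniformly random preferences, however, they need cost only an arbitrarily small share of the swaps and of the rank improvement. This requires trade between non-relatives, and Bundle and Relay organizes such trade without creating a reason to withhold invitations.

Several questions remain. We have not shown that our rate is optimal, or that a single mechanism without a parameter can achieve $L=o(n)$ on all trees. We also leave open correlated preferences, and whether full invitation can be made a dominant strategy in Theorem 5.

## Appendix

### A.1 Bundle and Relay for Graph Networks (Theorem 5)

A vertex $u$ *dominates* $v\neq u$ if every path from $o$ to $v$ passes through $u$. Domination is the ancestor relation of a tree rooted at $o$, called the dominator tree. The mechanism works as follows.

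1. If there are participants $i,j$ with $i\in r'_j$ and $j\notin r'_i$, nobody trades.
2. Otherwise, run $\mathrm{BR}_\mu$ on the dominator tree of the reported graph.

IR, property 1 and the performance bounds follow from Theorem 4.

For property 2, let $G$ be the true graph, and let everyone except $i$ invite all neighbors. If $i$ omits a neighbor who participates anyway, step 1 applies, and by IR she does not gain.

Otherwise, let $R$ be the set of non-participants. The mechanism sees $G-R$, and every edge leaving $R$ ends at $i$. A simple path from $o$ to a vertex outside $R$ therefore avoids $R$. So the surviving vertices have the same dominators in $G$ and $G-R$, and none of these lies in $R$.

Every $v\in R$ is dominated by $i$. A simple path from $o$ to $v$ stays in $R$ after passing $i$, so any vertex that dominates $v$ and is dominated by $i$ also lies in $R$. By (P), the dominator tree of $G-R$ is a pruning at $i$ of the dominator tree of $G$. Lemma 5 now shows that $i$ does not gain. ∎

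### A.2 Proof of Theorem 1

Suppose an agent's house always lies in a set of at most $k$ houses that contains her own and is independent of her ranking. Under IR, she keeps her house with probability at least $1/k$. Her expected rank is at least $(n+1)/(k+1)$.

For part 1, let $o$ have $n/2$ children, each with one child. The only relative of a leaf who owns a house is her parent. The observation with $k=2$, applied to the $n/2$ leaves, gives both bounds.

For part 2, take the path $o,1,\dots,n$. Each round of Leave and Share removes an initial segment of the remaining path. At most one remaining agent is adjacent to that segment, so no new edges are created. Agent $i$ therefore receives one of $h_{i-1},h_i,h_{i+1},h_b$, where $b$ is the bottom of the stack when she is pushed. Her ranking has not been read before that moment. The observation with $k=4$ applies to every agent. ∎

### A.3 Proof of Theorem 2

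Let $o$ invite $1,\dots,n-1$, and let $n$ be the child of $n-1$. The preferences are as follows.

- Each agent $i\le n-3$ accepts only $h_{i+1}$.
- Agent $n-2$ accepts only $h_n$ and $h_{n-1}$, and prefers $h_n$.
- Agents $n-1$ and $n$ accept only $h_1$.

The only acceptable cycles are $C=(1,\dots,n-2,n-1)$ and $C'=(1,\dots,n-2,n)$.

Consider two variants. In the first, agent $n$ is absent. In the second, agent $n-2$ accepts only $h_n$. Each variant has exactly one acceptable cycle, and that cycle gives $n-1$ agents their favorite houses. By IR, it suffices to show that the mechanism cannot execute the cycle in both.

Suppose it does. In the original instance, agent $n-2$ can obtain $h_n$ by reporting as in the second variant, so by SP she obtains it when truthful. Then $C'$ is executed, and agent $n-1$ keeps her house. By not inviting $n$, she would produce the first variant and obtain $h_1$. This contradicts SP. ∎
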